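\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\def\bp{\boldsymbol{p}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bv{\boldsymbol{v}}
\def\bX{\boldsymbol{X}}
\def\bl{{\boldsymbol{\lambda}}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\C{\mathcal{C}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{Minimum Volume Confidence Sets\\ Are Asymptotically Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum volume confidence sets (MVCs) for the multinomial parameter are level sets of a discontinuous $p$-value. They can be nonconvex and disconnected, which obstructs their use in A/B testing and in learning algorithms. This paper shows that the irregularity disappears in high dimension. For $n$ samples, $k$ categories and \emph{every} outcome, the MVC lies between two explicit convex bodies whose volumes differ by a factor of at most $1+\min(n,k)^{-c}$. This holds once $\min(n,k)$ exceeds a constant that depends only on the confidence level. No relation between $n$ and $k$ is assumed, and counts may be zero. It follows that convex confidence sets with guaranteed coverage attain the minimum average volume up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $k$. When each of two outcomes contains at least $k^{1-c}$ distinct categories, one convex program decides in time polynomial in $n$ and $k$ whether their MVCs intersect, with tolerance $k^{-1/3}$ in the level.
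\end{abstract}

\section{Introduction}
A confidence set used in an A/B test or a bandit algorithm has to meet two demands. It should be small, because its size governs the number of samples needed. It should also be easy to search, because the algorithm must intersect it with another set or maximize a function over it. For categorical data, the usual constructions are convex sets obtained from concentration inequalities for relative entropy \cite{mardia,agrawal,guo}. They meet the second demand, but they are not designed to minimize volume.

The first demand is met by inverting the exact multinomial test. The resulting sets were introduced by Sterne \cite{sterne} for two categories and by Chafa\"i and Concordet \cite{chafai} in general. Malloy, Tripathy and Nowak \cite{malloy} proved that they have the least average volume of all confidence sets. For two categories, Crow \cite{crow} showed that the same minimum is attained by intervals, so the two demands do not conflict.

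With more categories they appear to conflict. Lin, Li, Pimentel-Alarc\'on and Malloy \cite{lin22} showed that the minimum volume confidence sets (MVCs) can be disconnected. They asked how to decide whether two MVCs are disjoint, and gave a method for $k=3$. A later certified algorithm \cite{lin26} applies to any $k$, but it subdivides a $(k-1)$-dimensional domain and sums over all outcomes. Even for a single exact $p$-value, the algorithms of \cite{resin,abraham} take time exponential in $k$. The behavior of the sets when $k/n\to\infty$ was left open in \cite{chafai}.

This paper shows that the conflict vanishes asymptotically. Every MVC is enclosed between two convex bodies of almost equal volume (Thm.~\ref{thm:main}). The comparison concerns the volumes themselves, which is much stronger than comparing their $k$th roots: a dilation by $1+1/k$ already changes volume by a constant factor. The outer body is a valid confidence set given by one explicit convex inequality, so requiring convexity costs only a factor $1+o(1)$ (Cor.~\ref{cor:free}). We also answer the disjointness question for large $k$, with a vanishing tolerance, when many categories have been observed (Thm.~\ref{thm:level} and Cor.~\ref{cor:ab}).

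The proof describes the MVC through a quantile of the log-probability of a random outcome. This quantile is an entropy plus a correction, and the curvature of the entropy dominates that of the correction. Several ingredients are classical. Expansions of such quantiles go back to Strassen \cite{strassen,kv}. Edgeworth expansions for sums over multinomial cells, obtained from Bartlett's formula, are developed in \cite{mjm,mirakhmedov}. We follow that method and prove the version needed here, in which one cell may carry most of the mass. Concavity of the multinomial and Poisson entropies is known \cite{shepp,adell}. The new steps are the construction of globally concave bounds on the discontinuous quantile, and the proof that they nearly coincide on almost all of every MVC.

\section{Notation and Basic Definitions}
An \emph{outcome} is a vector $\bx$ of $k$ nonnegative integer counts with sum $n$. We describe a parameter $\bp$ in the simplex $\Delta_k$ by its expected counts $\bl=n\bp\in\Lambda:=n\Delta_k$. This rescaling does not affect convexity or ratios of the $(k-1)$-dimensional volume $\vol$. We write $\PP_\bl$ for the multinomial law and $\bX$ for a random outcome. A \emph{confidence set} at level $1-\alpha$ is a map $\bx\mapsto\C(\bx)\subset\Lambda$ with measurable values such that $\PP_\bl(\bl\in\C(\bX))\ge1-\alpha$ for all $\bl$.

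\begin{defi}($p$-value; MVC) Let
\[
\rho_{\bx}(\bl)=\sum_{\bx':\,\PP_\bl(\bx')\le\PP_\bl(\bx)}\PP_\bl(\bx'),
\qquad
\C^\star_\alpha(\bx)=\{\bl\in\Lambda:\rho_{\bx}(\bl)\ge\alpha\}.
\]
\end{defi}

\begin{prop}[\cite{malloy}; see also \cite{lin22}]\label{prop:mvc}
$\C^\star_\alpha$ is a confidence set at level $1-\alpha$, and it minimizes $\sum_{\bx}\vol\C(\bx)$ among all confidence sets at that level.
\end{prop}

Let $\iota_y(j)=y-j\log y+\log j!$, so that $e^{-\iota_y(j)}$ is the Poisson mass function with mean $y$. Let $h(y)$ be the entropy of this law, and put
\[
J_\bl(\bx)=\sum_i\iota_{\lambda_i}(x_i),\qquad H(\bl)=\sum_ih(\lambda_i),\qquad
q_\alpha(\bl)=\max\{t:\PP_\bl(J_\bl(\bX)\ge t)\ge\alpha\}.
\]
Since $\PP_\bl(\bx)=\exp(\iota_n(n)-J_\bl(\bx))$, we have the following.

\begin{obs}\label{obs:q}
$\C^\star_\alpha(\bx)=\{\bl\in\Lambda:J_\bl(\bx)\le q_\alpha(\bl)\}$. The function $\bl\mapsto J_\bl(\bx)\in[0,\infty]$ is convex and lower semicontinuous.
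\end{obs}

Throughout, $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and
\[
d=\min(n,k),\qquad \mu=d/k,\qquad T=d^{\eta},\qquad c=\eta/3,
\]
where $\eta>0$ is a small absolute constant. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\alpha$ and on the order of any moment or derivative involved. The symbol $T^{O(1)}$ means $T^C$ with $C$ absolute and independent of $\eta$. Finitely many such exponents occur. We fix $\eta$ so that each such power is at most $d^{1/10}$, and then assume that $d\ge d_0(\alpha)$ is large.

\section{Asymptotic Convexity of the Minimum Volume Confidence Sets}

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds whenever $\min(n,k)\ge d_0(\alpha)$. For every outcome $\bx$, the sets $\K_\pm(\bx)$ of Def.~\ref{def:K} are convex bodies, and
\[
\K_-(\bx)\subset\C^\star_\alpha(\bx)\subset\K_+(\bx),\qquad
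\vol\K_+(\bx)\le\big(1+\min(n,k)^{-c}\big)\vol\K_-(\bx).
\]
\end{thm}

In particular, one connected component carries all but a fraction $d^{-c}$ of the volume of the MVC, and taking the convex hull adds at most that fraction. By Obs.~\ref{obs:q}, the task is to trap $q_\alpha$ between two concave functions.

\subsection{Expanding the Quantile}

We call the regime $k\le n^{10}$ \emph{moderate} and the regime $k>n^{10}$ \emph{huge}. The huge regime needs extra truncations, which can be ignored on a first reading. Set $b=1$ in the moderate regime and $b=\mu n^8<1/n$ in the huge regime.

\begin{defi}(Admissible vector)
In the moderate regime, the admissible vectors are the points of $\Lambda$. In the huge regime, they are the vectors with at most $2k$ entries, all in $[0,b]$, that sum to $n$. The quantities $J$, $H$ and $q_\alpha$ are defined for them by the same formulas.
\end{defi}

For a cell with mean $y$, let $Z$ be Poisson with mean $y$, and put
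\[
W=Z-y,\qquad Y=\iota_y(Z)-h(y)+W\log b .
\]
Let $f_{rs}(y)=\E Y^rW^s$ for $rs\in\{20,11,30,21\}$, and let $f_{12}(y)=\E YW^2-y$. The following estimates are proved in App.~\ref{app:cell}.

\begin{lemma}\label{lem:cell}
(a) $h$ is increasing, $\log\frac1y\le h'(y)\le\log(1+\frac1y)$, and $-y^2h''(y)\gtrsim\min(y,1)$. Hence $h(y)\ge y\log\frac1y$ for all $y$, and $h(y)\le y\log\frac1y+2y$ for $y\le1$.

(b) $\iota_y(j)-h(y)$ is bounded below by an absolute constant. For integers $j\ge1$, $h(j)-\iota_j(j)\ge c_1$ with $c_1>0$ absolute.

(c) For $j=0,1,2$ and $y>0$, with $y\le b$ in the huge regime,
\[
y^j|f_{rs}^{(j)}(y)|+\E Y^4\lesssim\min(y,1)\big(1+\log_+(b/y)\big)^4 .
\]
\end{lemma}

For admissible $\bl$, let $(Z_i,W_i,Y_i)$ be independent cells with means $\lambda_i$. Let $S=S(\bl)$ be the vector of the five sums $S_{rs}=\sum_if_{rs}(\lambda_i)$. In both regimes $\log(b/\mu)\lesssim\log d$. So the last factor in (c) is $O(\log^4d)$ when $y\ge\mu d^{-3}$, and the cells below $\mu d^{-3}$ contribute $O(d^{-2}\log^4d)$ in total. Since $\sum_i\min(\lambda_i,1)\le d$,
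\begin{equation}\label{eq:mom}
|S_{rs}|\le Td,\qquad \sum_i\E Y_i^4\le Td .
\end{equation}
With $z=\Phi^{-1}(1-\alpha)$, define the following functions of $S$:
\begin{gather*}
\beta=S_{11}/n,\qquad \sigma^2=S_{20}-n\beta^2,\qquad \kappa_{12}=S_{12}+n-n\beta,\\
\kappa_{30}=S_{30}-3\beta S_{21}+3\beta^2(S_{12}+n)-n\beta^3,\qquad
\theta_\alpha=z\sigma+\frac{(z^2-1)\kappa_{30}}{6\sigma^2}-\frac{\kappa_{12}}{2n}.
\end{gather*}

\begin{obs}\label{obs:theta}
Since $d\le n$, the quantities $\sigma^2/d$, $\kappa_{30}/d$ and $\kappa_{12}/n$ are polynomials in $S/d$ with bounded coefficients. Hence, on the set where all $|S_{rs}|\le Td$ and $\sigma^2\ge dT^{-19}$, the function $S/d\mapsto\theta_\alpha/\sqrt d$ has its values, its first two derivatives and its Lipschitz constant bounded by $T^{O(1)}$.
\end{obs}

A smooth formula cannot approximate $q_\alpha$ to within $o(1)$ if $J_\bl(\bX)$ is concentrated on a coarse lattice. The next condition excludes this.

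\begin{defi}(Aperiodic vector)
Let $\varphi_i(t,u)=\E e^{\ii tY_i+\ii uW_i}$ and $\delta_i=1-|\varphi_i|$. An admissible $\bl$ is \emph{$\tau$-aperiodic} if
$\sum_i\delta_i(t,u)\ge d\,t^2T^{-17}$ for all $|t|\le\tau$ and all real $u$.
\end{defi}

\begin{prop}\label{prop:exp}
Let $\bl$ be admissible and let $\alpha/2\le\alpha'\le(1+\alpha)/2$.

(a) $|q_{\alpha'}(\bl)-H(\bl)|\le T\sqrt d$.

(b) If $\bl$ is $\tau$-aperiodic with $1\le\tau\le T$, then $\sigma^2\ge dT^{-17}$ and
$|q_{\alpha'}(\bl)-H(\bl)-\theta_{\alpha'}(S)|\lesssim1/\tau$.
\end{prop}
The proof is in App.~\ref{app:exp}.

\subsection{Constructing the Convex Sets}

Fix a nondecreasing piecewise polynomial $C^2$ function $\omega$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $h_a$ equal $h$ on $[0,a]$ and continue along its tangent line beyond $a$. Define
\[
\begin{array}{c|c|c}
 & \text{moderate regime} & \text{huge regime}\\ \hline
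\tilde h & h & \frac12(h_{\mu n^2}+h_{\mu n^5})\\[2pt]
w(y) & \omega(d^3y/\mu) & \omega(d^3y/\mu)\,\big(1-\omega(y/(\mu n^4))\big)\\[2pt]
\D & \Lambda & \{\bl\in\Lambda:\sum_i(2\lambda_i-\mu n^2)_+\le1/d\}
\end{array}
\]
The set $\D$ is closed and convex. Put $\tilde H=\sum_i\tilde h(\lambda_i)\ge H$ and $\tilde S_{rs}=\sum_iw(\lambda_i)f_{rs}(\lambda_i)$.

We detect aperiodicity with a statistic that counts large cells, and pairs of cells whose means are close but not too close. Let $\gamma(y)=\omega(Ty/\mu)\big(1-\omega(y/(2\mu T^2))\big)$. It equals $1$ on $[\mu/T,\mu T^2]$ and vanishes outside $[\mu/(2T),2\mu T^2]$. With $\ell=|\log(y/y')|$, set
\[
\Gamma(y,y')=\mathbf 1_{\{k\le n\}}\,\omega(y/T^2)+\gamma(y)\gamma(y')\,\omega(T^6\ell)\big(1-\omega(T^2\ell)\big),
\qquad
R(\bl)=\frac1{k^2}\sum_{i,j}\Gamma(\lambda_i,\lambda_j).
\]

\begin{defi}(Inner and outer sets)\label{def:K}
Let $\zeta_0=\omega(T^{18}\sigma^2(\tilde S)/d)$ and $\zeta=\zeta_0\,\omega(T^3R)$. Define on $\Lambda$
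\[
G_\pm=\tilde H+\zeta\,\theta_\alpha(\tilde S)\pm\big((1-\zeta)T\sqrt d+T^{-1/2}\big),
\qquad G_0=\tilde H+\zeta_0\,\theta_\alpha(\tilde S),
\]
where a product is zero wherever its cutoff factor is zero. Set
\[
\K_+(\bx)=\{\bl\in\Lambda:J_\bl(\bx)\le G_+(\bl)\},\qquad
\K_-(\bx)=\{\bl\in\D:J_\bl(\bx)\le G_-(\bl)\}.
\]
\end{defi}

\begin{prop}\label{prop:concave}
$G_+$, $G_-$ and $G_0$ are continuous and concave on $\Lambda$, and each is within $d^{2/3}$ of $\tilde H$.
\end{prop}
\begin{proof}
Continuity is clear. For $\bl$ in the relative interior of $\Lambda$ and a direction $\bv$, let
\[
\|\bv\|^2=\sum_i\min(\lambda_i,1)\,v_i^2/\lambda_i^2,
\]
where in the huge regime the sum is restricted to $\lambda_i<\mu n^5$. By Lemma~\ref{lem:cell}(a), $-\partial_{\bv}^2\tilde H\gtrsim\|\bv\|^2$ wherever this derivative exists. Call a $C^2$ function $g$ \emph{tame} if
\[
|g|\le T^{O(1)},\qquad |\partial_{\bv}g|\le T^{O(1)}\|\bv\|/\sqrt d,\qquad |\partial_{\bv}^2g|\le T^{O(1)}\|\bv\|^2/d .
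\]
Tameness is preserved by sums, by products, and by composition with functions whose derivatives of orders $0,1,2$ are bounded by $T^{O(1)}$.

By Lemma~\ref{lem:cell}(c), $y^j|(wf_{rs})^{(j)}(y)|\le T\min(y,1)$ for $j\le2$. Cauchy--Schwarz and $\sum_i\min(\lambda_i,1)\le d$ now show that $\tilde S_{rs}/d$ is tame.

The derivatives of $\Gamma$ of order at most two in $\log y$ and $\log y'$ are bounded by $T^{O(1)}$. A derivative in either variable vanishes unless that variable lies in $I=[\mu/(2T),2\mu T^2]$. Moreover
\[
\frac1k\sum_{i:\lambda_i\in I}\frac{v_i^2}{\lambda_i^2}\le\frac{2T}{k\mu}\|\bv\|^2=\frac{2T}d\|\bv\|^2 .
\]
So $R$ is tame, again by Cauchy--Schwarz.

By Obs.~\ref{obs:theta}, each of the three functions has the form $\tilde H+\sqrt d\,g$ with $g$ tame. Thus $|\sqrt d\,g|\le d^{2/3}$, and $|\partial_{\bv}^2(\sqrt d\,g)|\le T^{O(1)}d^{-1/2}\|\bv\|^2$ is dominated by the curvature of $\tilde H$. Along an interior segment, each function is therefore $C^1$ with nonpositive second derivative except at finitely many points. Concavity extends to the boundary by continuity.
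\end{proof}

To apply Prop.~\ref{prop:exp} at an arbitrary $\bl\in\Lambda$, we associate with it an admissible vector $\bl^\circ$ and a number $M$. In the moderate regime, $\bl^\circ=\bl$ and $M=0$. In the huge regime, $\bl^\circ$ is obtained by splitting every entry $y>b$ into $\lceil y/b\rceil$ equal entries, and $M$ is the sum of the entries of $\bl$ that exceed $\mu n^4/2$. The next two lemmas are proved in App.~\ref{app:split} and App.~\ref{app:aper}.

\begin{lemma}\label{lem:split}
For all $\bl\in\Lambda$,
\[
q_\alpha(\bl)\le q_\alpha(\bl^\circ),\qquad H(\bl^\circ)+M\le\tilde H(\bl),\qquad |\tilde S_{rs}(\bl)-S_{rs}(\bl^\circ)|\le T(1+M).
\]
If $\bl\in\D$, then also $M\le1/d$, $\ q_\alpha(\bl)\ge q_{\alpha+1/d}(\bl^\circ)$ and $\tilde H(\bl)\le H(\bl^\circ)+T/d$.
\end{lemma}

\begin{lemma}\label{lem:aper}
(a) If $R(\bl)\ge T^{-3}/2$, then $\bl^\circ$ is $T$-aperiodic.

(b) In the moderate regime, if at least $k/T$ entries of $\bl$ are at least $1/T$, then $\bl$ is $1$-aperiodic.
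\end{lemma}

\begin{prop}\label{prop:sandwich}
$q_\alpha\le G_+$ on $\Lambda$, and $q_\alpha\ge G_-$ on $\D$.
\end{prop}
\begin{proof}
Prop.~\ref{prop:exp}(a) and Lemma~\ref{lem:split} give
\begin{equation}\label{eq:crude}
q_\alpha\le\tilde H+T\sqrt d\ \text{ on }\Lambda,\qquad q_\alpha\ge\tilde H-T\sqrt d-T^{-1/2}\ \text{ on }\D .
\end{equation}
This suffices where $\zeta=0$. Suppose $\zeta(\bl)>0$. Then $\bl^\circ$ is $T$-aperiodic, and both $\sigma^2(\tilde S)$ and $\sigma^2(S(\bl^\circ))$ are at least $dT^{-19}$. By Obs.~\ref{obs:theta} and Lemma~\ref{lem:split},
\[
|\theta_\alpha(\tilde S)-\theta_\alpha(S(\bl^\circ))|\le T^{O(1)}d^{-1/2}(1+M)\le(1+M)/T .
\]
Replacing $\alpha$ by $\alpha+1/d$ changes $\theta_\alpha(S(\bl^\circ))$ by at most $T^{O(1)}d^{-1/2}\le1/T$. Now apply Prop.~\ref{prop:exp}(b) with $\tau=T$. In the upper bound, the error $M/T$ is absorbed by $H(\bl^\circ)+M\le\tilde H$. We obtain
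\begin{equation}\label{eq:fine}
q_\alpha\le\tilde H+\theta_\alpha(\tilde S)+T^{-1/2},\qquad\text{and, if }\bl\in\D,\quad q_\alpha\ge\tilde H+\theta_\alpha(\tilde S)-T^{-1/2}.
\end{equation}
Average \eqref{eq:fine} and \eqref{eq:crude} with weights $\zeta$ and $1-\zeta$.
\end{proof}

\subsection{Comparing the Volumes}

Fix an outcome $\bx$. Write $F(\bl)=J_\bl(\bx)-G_+(\bl)$ and $\K=\K_+(\bx)=\{F\le0\}$. The function $F$ is convex, and $F\le J_\bl(\bx)-H(\bl)+d^{2/3}$. We first find a box deep inside $\K$.

\begin{lemma}\label{lem:box}
There is an absolute constant $a>0$ with the following property. If $\bv\in[a\mu/2,3a\mu/2]^k$ and $\sum_iv_i=ad$, then $\bl=(1-ad/n)\bx+\bv$ satisfies $F(\bl)\le-ad/2$.
\end{lemma}
\begin{proof}
Take $a=\min(c_1/7,e^{-4})$ and $s=ad/n\le a$. Then
\[
J_\bl(\bx)-J_{\bx}(\bx)=-\sum_{x_i\ge1}x_i\log(\lambda_i/x_i)\le-n\log(1-s)\le2ad .
\]
If $x_i\ge1$, then $0\le yh'(y)\le1$ and Lemma~\ref{lem:cell}(b) give $h(\lambda_i)\ge h(x_i)-2a\ge\iota_{x_i}(x_i)+3v_i$. If $x_i=0$, then $h(\lambda_i)\ge v_i\log(1/v_i)\ge3v_i$. So $H(\bl)\ge J_{\bx}(\bx)+3ad$, and $F(\bl)\le-ad+d^{2/3}$.
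\end{proof}

\begin{lemma}\label{lem:layer}
For $0\le\epsilon\le1$, $\vol\{F\le-\epsilon\}\ge(1-O(\epsilon))\vol\K$. Also $\vol(\K\setminus\D)\le e^{-d}\vol\K$.
\end{lemma}
\begin{proof}
Let $\mu_0$ be a small absolute constant. Suppose first that $\mu>\mu_0$. Shrink $\K$ by the factor $1-2\epsilon/(ad)$ toward a point given by Lemma~\ref{lem:box}. By convexity the image lies in $\{F\le-\epsilon\}$. Its relative volume is $(1-2\epsilon/(ad))^{k-1}\ge1-2\epsilon/(a\mu_0)$.

Now suppose $\mu\le\mu_0$, so that $d=n$. With $s=200\mu$, let
\[
\mathcal L=\Big\{s\bx+(1-s)\by:\ \by\in\Lambda,\ \textstyle\sum_iy_i^2\le4n\mu\Big\}.
\]
For $\by$ uniform on $\Lambda$, $\E\sum_iy_i^2=2n^2/(k+1)\le2n\mu$. Hence $\vol\mathcal L\ge\frac12(1-s)^{k-1}\vol\Lambda\ge e^{-401n}\vol\Lambda$.

For $\bl\in\mathcal L$, the bounds $\lambda_i\ge sx_i$ and $x_i!\le x_i^{x_i}$ give $J_\bl(\bx)\le n+n\log(1/s)$. Concavity of $H\ge0$ and Jensen's inequality give
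\[
H(\bl)\ge(1-s)H(\by)\ge(1-s)\sum_iy_i\log\frac1{y_i}\ge(1-s)\,n\log\frac1{4\mu}.
\]
So $J_\bl(\bx)-H(\bl)\le n\big(1-\log50+200\mu\log\frac1{4\mu}\big)\le-2n$, and $F\le-n$ on $\mathcal L$. Therefore $\{F\le-\epsilon\}$ contains $(1-\epsilon/n)\K+(\epsilon/n)\mathcal L$. By the Brunn--Minkowski inequality, its volume is at least
\[
(\vol\K)^{1-\epsilon/n}(\vol\mathcal L)^{\epsilon/n}\ge e^{-401\epsilon}\vol\K .
\]

The second claim concerns only the huge regime, where $\mu\le\mu_0$ and so $\vol\K\ge e^{-401n}\vol\Lambda$. For $\bl$ uniform on $\Lambda$, the event $\lambda_1>t\mu$ has probability $(1-t/k)_+^{k-1}\le e^{-t/2}$. Thus $\E\sum_i(2\lambda_i-\mu n^2)_+\le4ne^{-n^2/4}$. Markov's inequality gives $\vol(\Lambda\setminus\D)\le4n^2e^{-n^2/4}\vol\Lambda\le e^{-n}\vol\K$.
\end{proof}

It remains to show that almost all of $\K$ is aperiodic. This follows from convexity alone, because a convex body containing the box of Lemma~\ref{lem:box} cannot have sharply concentrated marginals.

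\begin{lemma}\label{lem:rare}
$\vol(\K\cap\{R<T^{-3}\})\le e^{-k}\vol\K$.
\end{lemma}
\begin{proof}
\emph{Marginals.} We use a simple form of the section--projection inequality of Rogers and Shephard \cite{rogers}. Let $A$ be a set of $m=\lfloor k/2\rfloor$ coordinates. Drop one coordinate outside $A$, so that $\K\subset\mathbb R^A\times\mathbb R^{k-1-m}$. Pair each $i\in A$ with its own index outside $A$, and move the two entries of $\bv$ in Lemma~\ref{lem:box} in opposite directions from $a\mu$. This shows that the projection of $\K$ on $\mathbb R^A$ contains a cube of side $a\mu$.

Let $\K_u$ be a nonempty fiber of $\K$ over $u\in\mathbb R^A$. For each $u'$ in the cube, the fiber over $(u+u')/2$ contains a translate of $\frac12\K_u$. Hence $\vol\K\ge2^{-(k-1)}(a\mu)^m\vol\K_u$. So if $\bl$ is uniform on $\K$, the density of $(\lambda_i)_{i\in A}$ is at most $2^k(a\mu)^{-m}$.

\emph{Clustering.} Suppose $R(\bl)<T^{-3}$. At most $k/T^2$ entries exceed $\mu T^2$. For $k>n$ this follows from $\sum_i\lambda_i=k\mu$, and for $k\le n$ from the first term of $\Gamma$.

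Partition $[\mu/T,\mu T^2]$ into $N\le7T^2\log T$ intervals of logarithmic length at most $T^{-2}/2$. Let $k_\nu$ be the number of entries in the $\nu$th interval. Let $m_\nu$ be the largest number of them in a subinterval of logarithmic length at most $2T^{-6}$. Each of the $k_\nu$ entries has at least $k_\nu-m_\nu$ partners with $T^{-6}\le\ell\le T^{-2}/2$, and $\Gamma\ge1$ for each such pair. Hence
\[
k^2R\ge\sum_\nu k_\nu(k_\nu-m_\nu)\ge\frac1N\Big(\sum_\nu(k_\nu-m_\nu)\Big)^2,
\]
so $\sum_\nu(k_\nu-m_\nu)\le k/4$. Thus at least $k/2$ entries lie in the union of $[0,\mu/T]$ and $N$ intervals of length at most $2\mu T^{-4}$. This union is covered by a set $E\subset[0,2\mu T^2]$ of measure at most $2\mu/T$ that consists of cells of the grid $\mu T^{-4}\mathbb Z$.

\emph{Union bound.} There are at most $2^{2T^6}\le2^k$ choices of $E$ and at most $2^k$ choices of $A$. So the relative volume in question is at most $8^k(2/(aT))^m\le e^{-k}$.
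\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
The sets $\K_\pm$ are compact and convex by Obs.~\ref{obs:q} and Prop.~\ref{prop:concave}. The inclusions follow from Prop.~\ref{prop:sandwich}, and $\vol\K_+>0$ by Lemma~\ref{lem:box}.

Let $\bl\in\D$ satisfy $R(\bl)\ge T^{-3}$. By Lemma~\ref{lem:aper} and Prop.~\ref{prop:exp}, $\sigma^2(S(\bl^\circ))\ge dT^{-17}$. By Lemma~\ref{lem:split} and Obs.~\ref{obs:theta}, $\sigma^2(\tilde S)\ge dT^{-18}$. Hence $\zeta=1$ and $G_-=G_+-2T^{-1/2}$ at $\bl$. Therefore
\[
\K_-\supset\{F\le-2T^{-1/2}\}\cap\D\cap\{R\ge T^{-3}\}.
\]
Lemmas~\ref{lem:layer} and \ref{lem:rare} give $\vol\K_-\ge(1-O(T^{-1/2}))\vol\K_+$. This proves the theorem with $c=\eta/3$.
\end{proof}

The convex hulls of the MVCs are themselves confidence sets. Combined with Prop.~\ref{prop:mvc}, the next statement is therefore an asymptotic form of Crow's theorem for any number of categories.

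\begin{cor}\label{cor:free}
$\displaystyle\lim_{n\to\infty}\ \sup_{k\ge2}\ \frac{\sum_{\bx}\vol\conv\C^\star_\alpha(\bx)}{\sum_{\bx}\vol\C^\star_\alpha(\bx)}=1.$
\end{cor}
\begin{proof}
Given $\epsilon>0$, Thm.~\ref{thm:main} provides $k_1$ such that the ratio is at most $1+\epsilon$ whenever $n,k\ge k_1$. For each of the finitely many $k<k_1$, the ratio tends to $1$ by App.~\ref{app:fixed}.
\end{proof}

For bounded $k$ the averaging over outcomes is necessary, as an example in App.~\ref{app:fixed} shows.

\section{Applications: A/B Testing}

Let $\bx$ and $\bx'$ be two outcomes. The outer sets intersect exactly when the convex program
\[
\min_{\bl\in\Lambda}\ \max\{J_\bl(\bx),J_\bl(\bx')\}-G_+(\bl)
\]
has nonpositive value. Rejecting equality of the two parameters when the value is positive is a test of level at most $2\alpha$. It uses confidence sets that, outcome by outcome, have almost the volume of the MVCs. A positive value also certifies that the MVCs are disjoint, while a common point of the inner sets certifies that they intersect. Likewise, maximizing a linear function over $\K_+$, as an upper confidence bound algorithm does, is a convex program.

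A comparison of volumes does not control thin parts of an MVC, and these could decide an intersection. When many categories are observed, we can control every point.

\begin{thm}\label{thm:level}
Let $k\ge k_0(\alpha)$ and $\epsilon=k^{-1/3}$. If $\bx$ has at least $k^{1-c}$ nonzero entries, then
\[
\C^\star_{\alpha+\epsilon}(\bx)\subset\{\bl:J_\bl(\bx)\le G_0(\bl)-1\}\subset\{\bl:J_\bl(\bx)\le G_0(\bl)+1\}\subset\C^\star_{\alpha-\epsilon}(\bx).
\]
In particular, $\conv\C^\star_{\alpha+\epsilon}(\bx)\subset\C^\star_{\alpha-\epsilon}(\bx)$.
\end{thm}
\begin{proof}
The hypothesis gives $d\ge k^{1-c}$. So the regime is moderate, $T\ge k^{2c}$, and $\bx$ has at least $k/\sqrt T$ nonzero entries. Fix $\bl$, and let $N$ be the number of indices with $\lambda_i\ge1/T$.

Suppose $N<k/T$, and consider the terms $\iota_{\lambda_i}(x_i)-h(\lambda_i)$. Those with $\lambda_i\ge1/T$ are bounded below by Lemma~\ref{lem:cell}(b). Those with $\lambda_i<1/T$ are at least $1$ if $x_i\ge1$, and at least $-h(1/T)$ if $x_i=0$. Hence
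\[
J_\bl(\bx)-H(\bl)\ge k/\sqrt T-O(k\log T/T)>d^{2/3}+1 .
\]
By Props.~\ref{prop:exp}(a) and \ref{prop:concave}, $\bl$ lies in none of the first three sets.

Suppose $N\ge k/T$. Then $\bl$ is $1$-aperiodic by Lemma~\ref{lem:aper}(b), so $\sigma^2(S)\ge dT^{-17}$. Lemma~\ref{lem:split} and Obs.~\ref{obs:theta} give $\zeta_0=1$ and $G_0=H+\theta_\alpha(S)+O(1)$. For bounded $z$, the derivative of $\theta$ in $z$ is $\sigma+z\kappa_{30}/(3\sigma^2)\ge\sigma/2$. So both $\theta_{\alpha-\epsilon}-\theta_\alpha$ and $\theta_\alpha-\theta_{\alpha+\epsilon}$ are $\gtrsim\epsilon\sqrt d\,T^{-9}$, which tends to infinity with $k$. Prop.~\ref{prop:exp}(b) now gives $q_{\alpha+\epsilon}+1\le G_0\le q_{\alpha-\epsilon}-1$ at $\bl$.

The last assertion follows because $G_0$ is concave.
\end{proof}

\begin{algorithm}
\caption{Deciding whether two MVCs intersect}\label{alg:ab}
\begin{algorithmic}[1]
\State \textbf{Input}: outcomes $\bx,\bx'$
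\State Let $F_0(\bl)=\max\{J_\bl(\bx),J_\bl(\bx')\}-G_0(\bl)$
\State Find $\bl^*\in\Lambda$ with $F_0(\bl^*)\le\min_\Lambda F_0+\frac12$, and a number $v$ with $|v-F_0(\bl^*)|\le\frac14$
\State \textbf{Return} ``intersect'' with witness $\bl^*$ if $v\le0$, and ``disjoint'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor:ab}
Fix a rational $\alpha$, and let $\bx,\bx'$ satisfy the hypothesis of Thm.~\ref{thm:level}. Alg.~\ref{alg:ab} runs in time polynomial in $n$ and $k$. If it returns ``intersect'', then $\bl^*\in\C^\star_{\alpha-\epsilon}(\bx)\cap\C^\star_{\alpha-\epsilon}(\bx')$. Otherwise $\C^\star_{\alpha+\epsilon}(\bx)\cap\C^\star_{\alpha+\epsilon}(\bx')=\emptyset$.
\end{cor}
\begin{proof}
In the first case $F_0(\bl^*)\le1$, and in the second $\min F_0>-1$. So correctness follows from Thm.~\ref{thm:level}.

The function $F_0$ is convex. Its minimum and its value at the center of $\Lambda$ are polynomially bounded in absolute value. Hence shrinking $\Lambda$ toward its center by a factor $1-1/\mathrm{poly}(n,k)$ raises the minimum by at most $\frac14$. On the smaller simplex, $F_0$ has a polynomial Lipschitz constant. It can be evaluated to any requested number of bits in polynomial time by truncating the Poisson series. The ellipsoid method \cite{gls} therefore carries out step 3 in polynomial time.
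\end{proof}

\section{Summary}
We showed that when the sample size and the number of categories are both large, every minimum volume confidence set agrees with an explicit convex body up to a vanishing fraction of its volume. This holds whatever the ratio of the two parameters. Guaranteed coverage, asymptotically minimal volume and convexity can thus be achieved together. The exponent $c$ given by the proof is small and the threshold $d_0$ is large, so we make no claim about small samples. The best exponent, and a construction with practical constants, remain open.

\appendices

\section{Estimates for a Single Cell}\label{app:cell}

Let $\Delta$ denote the forward difference in the count. For functions of polynomial growth we have the Poisson identities
\begin{equation}\label{eq:poisson}
\E[Wg(Z)]=y\,\E\Delta g(Z),\qquad \frac{d}{dy}\E g(y,Z)=\E[\partial_yg+\Delta g].
\end{equation}

\emph{Proof of Lemma~\ref{lem:cell}(a).} By \eqref{eq:poisson},
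\[
h'=\E\log\frac{Z+1}y,\qquad h''=-\frac1y+\E\log\Big(1+\frac1{Z+1}\Big).
\]
The bounds on $h'$, including $h'>0$, follow from $Z\ge0$, Jensen's inequality and $\E\frac1{Z+1}=(1-e^{-y})/y$. Since $\log(1+v)\le v-v^2/4$ on $[0,1]$,
\[
-y^2h''\ge ye^{-y}+(1-e^{-y})^2/4\gtrsim\min(y,1).
\]
The bounds on $h$ follow by integration from $h(0)=0$.

\emph{Proof of (b).} By Stirling's formula, $\iota_y(j)\ge\frac12\log_+y-O(1)$. Also $h(y)\le\frac12\log_+y+O(1)$, by (a) for $y\le1$ and by \eqref{eq:Mr} below for $y\ge1$. This gives the first claim.

For integer $y=j$, the count $j$ minimizes $\iota_j$. If $Z\ge j+\sqrt j$, then $\iota_j(Z)-\iota_j(j)\ge\sum_{l=1}^{\lceil\sqrt j\rceil}\log(1+l/j)\ge\frac14$. The probability of this event is positive for each $j$ and tends to $1-\Phi(1)$. This gives the second claim.

\emph{Proof of (c).} For $y\le b$ write $Y=W\log(b/y)+\log Z!-\E\log Z!$. Then $f_{rs}$ and $\E Y^4$ are polynomials of degree at most four in $\log(b/y)$. Their coefficients are fixed entire functions of $y$ that vanish at $0$. This proves (c) for $y\le b$.

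It remains to treat $b=1$ and $y\ge1$. Extend $\iota_y(\xi)$ to real $\xi\ge0$ by the gamma function, and write $\langle\xi\rangle=1+|\xi-y|/\sqrt y$. Say that a smooth function $g(y,\xi)$ has \emph{order} $m$ if for all $i,j\ge0$ there is $C$ with
\[
|(\partial_y+\partial_\xi)^i\partial_\xi^jg|\le C\,y^{m-i-j/2}\langle\xi\rangle^C\qquad(y\ge1,\ \xi\ge0).
\]
Orders add under products. If $g$ has order $m$, then $|\E g(y,Z)|\lesssim y^m$, and
\[
\partial_yg+\Delta g=(\partial_y+\partial_\xi)g+\int_0^1(1-v)\,\partial_\xi^2g(y,\xi+v)\,dv
\]
has order $m-1$.

We claim that $\vartheta=\iota_y(\xi)-\frac12\log y$ has order $0$. Where $|\xi-y|\ge y/2$, we have $\langle\xi\rangle\gtrsim\sqrt{y+\xi}$ and all derivatives grow at most polynomially, so the bounds hold. Elsewhere put $s=\xi-y$. Stirling's formula gives
\[
\vartheta=\frac{s^2}y\,B(s/y)+\frac12\log(1+s/y)+r(y+s),
\]
with $B$ smooth on $[-\frac12,\frac12]$ and $r^{(j)}(\xi)=O(\xi^{-j})$ for $\xi\ge\frac12$. In the coordinates $(y,s)$, the two operators in the definition are $\partial_y$ and $\partial_s$, and each term satisfies the bounds. This proves the claim. By \eqref{eq:poisson}, the functions $M_r(y)=\E\vartheta(y,Z)^r$ therefore satisfy
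\begin{equation}\label{eq:Mr}
|M_r^{(j)}(y)|\lesssim y^{-j}\quad\text{for all }r,j,\qquad h=\tfrac12\log y+M_1 .
\end{equation}
Now $f_{20}$, $f_{30}$ and $\E Y^4$ are polynomials in the $M_r$. Moreover, \eqref{eq:poisson} and $\partial_yY=-W/y-h'$ give
\[
f_{11}=yh',\qquad f_{12}=y^2h''+yh',\qquad f_{21}=yf_{20}'+2yh' .
\]
Together with \eqref{eq:Mr}, this proves (c). \hfill$\square$

\begin{lemma}\label{lem:decay}
For $y\ge1$, $0<|u|\le\pi$, real $t$ and every integer $m\ge1$,
\[
\big|\E e^{\ii t\iota_y(Z)+\ii uZ}\big|\lesssim\Big(\frac{1+|t|}{|u|\sqrt y}\Big)^m .
\]
\end{lemma}
\begin{proof}
Let $g(\xi)=e^{-(1-\ii t)\iota_y(\xi)}$. Since $\vartheta$ has order $0$,
\[
|g^{(m)}(\xi)|\lesssim(1+|t|)^my^{-m/2}\langle\xi\rangle^Ce^{-\iota_y(\xi)}
\]
for some $C=C(m)$. By Stirling's formula, $\int_0^\infty\langle\xi\rangle^Ce^{-\iota_y(\xi)}d\xi\lesssim1$. Hence
\[
\sum_{j\ge0}|\Delta^mg(j)|\le\int_0^\infty|g^{(m)}|\lesssim(1+|t|)^my^{-m/2}.
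\]
Set $g(j)=0$ for negative integers $j$. The differences at $j<0$ add $O(y^me^{-y})$ to this sum. Now sum $\sum_jg(j)e^{\ii uj}$ by parts $m$ times, and use $|1-e^{\ii u}|\ge2|u|/\pi$.
\end{proof}

\section{Proof of the Quantile Expansion}\label{app:exp}

The vector $\bX$ has the law of $(Z_i)$ conditioned on $\sum_iW_i=0$. On that event $J_\bl-H=\sum_iY_i$.

\emph{Part (a).} Let $A$ be a set of cells of total mean $\lambda_A\le n/2$. The law of $(X_i)_{i\in A}$ has density
\[
\exp\Big(\iota_n(n)-\iota_{n-\lambda_A}\big(n-\textstyle\sum_{A}x_i\big)\Big)\lesssim1
\]
with respect to that of $(Z_i)_{i\in A}$. So the conditional mean of $|\sum_AY_i|$ is $O(\sqrt{S_{20}})$.

All cells except one median cell can be divided into two such sets. If the median cell has mean at most $n/2$, the same bound applies to it. Otherwise the regime is moderate, and $|Y_i|\lesssim(1+|X_i-\lambda_i|/\sqrt{\lambda_i})^C$ by App.~\ref{app:cell}. This has bounded mean because $X_i$ is binomial with mean $\lambda_i\ge1$. By \eqref{eq:mom},
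\begin{equation}\label{eq:L1}
\E|J_\bl(\bX)-H|\lesssim\sqrt{Td},
\end{equation}
and (a) follows from Markov's inequality.

\emph{Part (b).} We have $\sigma^2=\sum_i\E(Y_i-\beta W_i)^2$, so $\sum_i\delta_i(t,-\beta t)\le\sigma^2t^2/2$. Aperiodicity gives $\sigma^2\ge2dT^{-17}$.

Let $\varphi=\prod_i\varphi_i$. Fourier inversion in the integer variable $\sum_iW_i$ gives Bartlett's formula
\begin{equation}\label{eq:bartlett}
\psi(t):=\E e^{\ii t(J_\bl(\bX)-H)}=\frac{e^{\iota_n(n)}}{2\pi}\int_{-\pi}^{\pi}\varphi(t,u)\,du,
\qquad \frac{e^{\iota_n(n)}}{2\pi}=\sqrt{\frac n{2\pi}}\,\big(1+O(1/n)\big).
\end{equation}
Put $t_0=T^9/\sqrt d$, $u_0=T^{11}/\sqrt n$ and $\mathcal B=[-t_0,t_0]\times[-u_0,u_0]$. Call a quantity \emph{negligible} if it is $O(d^{-m})$ for every fixed $m$.

\emph{Step 1: outside $\mathcal B$.} Let $|t|\le\tau$, $|u|\le\pi$ and $(t,u)\notin\mathcal B$. We show that $|\varphi(t,u)|$ is uniformly negligible. If $|t|>t_0$, aperiodicity gives $|\varphi|\le e^{-T}$. So let $|t|\le t_0$ and $|u|>u_0$.

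If some $\lambda_iu^2>T^2$, then $\lambda_i>1$, so $b=1$, and Lemma~\ref{lem:decay} shows that $|\varphi_i|$ is negligible. Otherwise, symmetrization and the inequality $\sin^2v\le2\sin^2(v+v')+2v'^2$ give
\[
1-|\varphi_i(t,u)|^2\ge\tfrac12\big(1-|\varphi_i(0,u)|^2\big)-t^2\E Y_i^2 .
\]
Here $1-|\varphi_i(0,u)|^2=1-e^{-2\lambda_i(1-\cos u)}\gtrsim\lambda_iu^2/T^2$. Since $nu^2/T^2\ge T^{20}$ and $t^2S_{20}\le T^{19}$, summing over $i$ gives $|\varphi|\le e^{-T}$.

The contribution of these $u$ to \eqref{eq:bartlett} is negligible as well. This is immediate if $n=d$. If $n>d=k$, some $\lambda_i\ge n/d$. Lemma~\ref{lem:decay} with $m=4$ gives $\int_{-\pi}^\pi|\varphi_i|^{1/2}du\lesssim T\sqrt{d/n}$, and we use $|\varphi|\le|\varphi|^{1/2}|\varphi_i|^{1/2}$.

\emph{Step 2: inside $\mathcal B$.} Let $V_i=tY_i+uW_i$ and $g_i(t,u)=\exp(-\frac12\E V_i^2-\frac{\ii}6\E V_i^3)$. We claim that
\begin{equation}\label{eq:sumerr}
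\sum_i|\varphi_i-g_i|\le T^{O(1)}/d\quad\text{on }\mathcal B .
\end{equation}
For every cell, $|\varphi_i-g_i|\lesssim\E V_i^4$. This is Taylor's formula when $\E V_i^4\le1$, and is trivial otherwise. For $\lambda_i\le1$ we have $\E V_i^4\lesssim t^4\E Y_i^4+\lambda_iu^4$. By \eqref{eq:mom}, these cells satisfy \eqref{eq:sumerr}.

Now consider a cell with mean $y>1$, so that $b=1$. Drop its index, and let $D=\varphi-g$ for this cell. We expand $D$ in $t$.

First, $\varphi(0,u)=\exp(y(e^{\ii u}-1-\ii u))$. The exponents of $\varphi(0,u)$ and $g(0,u)$ have nonpositive real parts and differ by at most $yu^4$. So $|D(0,u)|\le yu^4$.

Second, let $A_m(u)=\E[\Delta^mY\,e^{\ii uW}]/\varphi(0,u)$. This is the Poisson series for the mean of $\Delta^mY$, evaluated at the complex parameter $ye^{\ii u}$. So $A_m'=\ii ye^{\ii u}A_{m+1}$. We have
\[
\E|\Delta Y|\lesssim1,\qquad \E|\Delta^2Y|\le\E\frac1{Z+1}\le\frac1y,\qquad \E|\Delta^3Y|\le\E\frac1{(Z+1)(Z+2)}\le\frac1{y^2}.
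\]
Since $|\varphi(0,v)|$ decreases in $|v|\le\pi$, it follows that $|A_0'''(v)|\lesssim y/|\varphi(0,u)|$ for $|v|\le|u|$. Taylor's formula for $A_0$ gives
\[
\E Ye^{\ii uW}=\varphi(0,u)\,Q+O(y|u|^3),\qquad Q=\ii u\,\E YW-\tfrac12u^2\,\E YW^2 .
\]
On the other hand, $\partial_tg(0,u)=\ii g(0,u)Q$, and $|Q|\le T^{O(1)}$ on $\mathcal B$. So $|\partial_tD(0,u)|\le T^{O(1)}y|u|^3$.

Third, regard $D$ as a function of $(t,u\sqrt y)$. Its Taylor polynomial of degree three at the origin is zero. Its fourth derivatives on $\mathcal B$ are bounded by $T^{O(1)}$, because $Y$ and $W/\sqrt y$ have bounded fourth moments, $|g|\le1$ and $|u|\sqrt y\le T^{11}$. So $|\partial_t^2D|\le T^{O(1)}(t^2+yu^2)$.

Together these give
\[
|D(t,u)|\le T^{O(1)}\big(yu^4+y|t||u|^3+yt^2u^2+t^4\big).
\]
There are at most $d$ such cells, and their means sum to at most $n$. This proves \eqref{eq:sumerr}.

\emph{Step 3: integration.} Since $|\varphi_i|,|g_i|\le1$, \eqref{eq:sumerr} bounds $|\prod_i\varphi_i-\prod_ig_i|$. By \eqref{eq:mom}, $|\sum_i\E V_i^3|\le T^{O(1)}/\sqrt d$ on $\mathcal B$. Put $v=u+\beta t$, so that $V_i=t(Y_i-\beta W_i)+vW_i$. With $\kappa_{21}=\sum_i\E(Y_i-\beta W_i)^2W_i$, we obtain on $\mathcal B$
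\[
\prod_i\varphi_i=e^{-(\sigma^2t^2+nv^2)/2}\Big(1-\frac{\ii}6\big(\kappa_{30}t^3+3\kappa_{21}t^2v+3\kappa_{12}tv^2+nv^3\big)\Big)+O(T^{O(1)}/d).
\]
Since $n\beta^2\le Td$, we have $|\beta t|\le u_0/2$. So the integral of the main term can be extended to all real $v$ with negligible error, and the terms odd in $v$ vanish. Therefore
\begin{equation}\label{eq:psi}
|\psi(t)-\tilde\psi(t)|\le T^{O(1)}/d,\qquad
\tilde\psi(t)=e^{-\sigma^2t^2/2}\Big(1-\frac{\ii\kappa_{30}t^3}6-\frac{\ii\kappa_{12}t}{2n}\Big),
\end{equation}
for $|t|\le t_0$. For $t_0<|t|\le\tau$, both $\psi$ and $\tilde\psi$ are negligible, so \eqref{eq:psi} holds there too. For $|t|\le d^{-2}$, \eqref{eq:L1} shows that both are $1+O(d|t|)$.

\emph{Step 4: inversion.} Let $\Psi$ be the distribution function of $J_\bl(\bX)-H$. The function $\tilde\psi$ is the Fourier--Stieltjes transform of $\tilde\Psi$, where
\[
\tilde\Psi(\sigma s)=\Phi(s)-\Phi'(s)\Big(\frac{\kappa_{30}(s^2-1)}{6\sigma^3}-\frac{\kappa_{12}}{2n\sigma}\Big).
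\]
Esseen's smoothing inequality \cite[Ch.~V]{petrov} applies to a distribution function $\Psi$ and a differentiable function $\tilde\Psi$ of bounded variation with the same limits at $\pm\infty$. It states that
\[
\sup|\Psi-\tilde\Psi|\lesssim\int_{-\tau}^{\tau}\frac{|\psi(t)-\tilde\psi(t)|}{|t|}\,dt+\frac{\sup|\tilde\Psi'|}\tau .
\]
Here $|\kappa_{30}|/\sigma^2$ and $|\kappa_{12}|/n$ are at most $T^{O(1)}$, and $dT^{-17}\le\sigma^2\le Td$. So $\sup|\tilde\Psi'|\lesssim1/\sigma$, and the right side is $\lesssim T^{O(1)}/d+1/(\sigma\tau)\lesssim1/(\sigma\tau)$.

Finally, let $z'=\Phi^{-1}(1-\alpha')$. For $|\epsilon|\le T$, Taylor's formula at $s=z'$ gives
\[
\tilde\Psi(\theta_{\alpha'}+\epsilon)=1-\alpha'+\Phi'(z')\,\epsilon/\sigma+O(T^{O(1)}/d).
\]
Hence, for a large constant $C=C(\alpha)$,
\[
\Psi(\theta_{\alpha'}-C/\tau)<1-\alpha'<\Psi(\theta_{\alpha'}+C/\tau).
\]
This proves (b). \hfill$\square$

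\section{Splitting Large Cells}\label{app:split}

We prove Lemma~\ref{lem:split}. The sums $\tilde S_{rs}(\bl)$ and $S_{rs}(\bl^\circ)$ differ only through entries below $\mu d^{-3}$ and, in the huge regime, entries above $\mu n^4/2$. By Lemma~\ref{lem:cell}(c), these contribute $O(d^{-2}\log^4d)$ and $O(M\log^4d)$ respectively. This gives the bound on $\tilde S$. The other claims are trivial in the moderate regime, so assume the huge regime.

The pieces lie in $(b/2,b]$, and $\bl^\circ$ has at most $k+n/b\le2k$ entries, so it is admissible. Draw $\bX^\circ$ from $\PP_{\bl^\circ}$ and merge the pieces to obtain $\bX$. Merging can only increase the probability of an outcome, so $J_\bl(\bX)\le J_{\bl^\circ}(\bX^\circ)$. Equality holds when no sample falls in a piece.

On $\D$, the sum $M'$ of the entries above $\mu n^2$ is at most $1/d$. So $M\le1/d$, and equality fails with probability at most $1/d$. This proves both quantile inequalities.

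Next we compare entropies, using Lemma~\ref{lem:cell}(a). We have $\tilde h'\ge h'$ everywhere, and for $y\ge\mu n^3$,
\[
\tilde h'(y)-h'(y)\ge\tfrac12\big(h'(\mu n^2)-h'(\mu n^3)\big)\ge2 .
\]
So $\tilde h(y)\ge h(y)+y$ for $\mu n^4/2<y\le b$. For $y>b$, we have $\tilde h(y)\ge yh'(\mu n^5)\ge y\log(n^3/b)$, while the pieces of $y$ have total entropy at most $y(\log(2/b)+2)$. Summing gives $\tilde H(\bl)\ge H(\bl^\circ)+M$.

Finally, $\tilde h=h$ on $[0,\mu n^2]$. For $y>\mu n^2$, concavity gives $\tilde h(y)\le y\,h(\mu n^2)/(\mu n^2)\le y(\log(n^6/b)+2)$. The corresponding entries of $\bl^\circ$ have total entropy at least $y\log(1/b)$. So on $\D$,
\[
\tilde H(\bl)-H(\bl^\circ)\le M'(6\log n+2)\le T/d. \qquad\square
\]

\section{Criteria for Aperiodicity}\label{app:aper}

We prove Lemma~\ref{lem:aper}. Fix $t$ and $u$. For a cell with mean $y$, let $\chi_y(j)=t\iota_y(j)+(u+t\log b)j$, so that its value of $\delta$ is $\delta(y)=1-|\E e^{\ii\chi_y(Z)}|$. Let $\chi^*$ be an argument of this expectation, and let $|\cdot|_{2\pi}$ denote distance to $2\pi\mathbb Z$. Then
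\begin{equation}\label{eq:phase}
\delta(y)=\E\big[1-\cos(\chi_y(Z)-\chi^*)\big]\gtrsim\E|\chi_y(Z)-\chi^*|_{2\pi}^2 .
\end{equation}

\emph{Large cells.} We claim that
\begin{equation}\label{eq:large}
\delta(y)\gtrsim t^2/\tau^2\qquad\text{if }y\ge\tau\ge1\text{ and }|t|\le\tau .
\end{equation}
Let $m=\lfloor\sqrt{y/\tau}\rfloor$. For each integer $j\in[y,y+\sqrt y]$,
\[
\chi_y(j+2m)-2\chi_y(j+m)+\chi_y(j)=t\sum_{l=1}^m\log\Big(1+\frac m{j+l}\Big).
\]
Each logarithm lies in $[m/(4y),m/y]$, so the absolute value of the right side lies in $[|t|/(16\tau),1]$. Hence $|\chi_y-\chi^*|_{2\pi}\ge|t|/(64\tau)$ at one of the three points. There are at least $\sqrt y/2$ choices of $j$. Each point is used at most three times and has probability $\gtrsim y^{-1/2}$. So \eqref{eq:phase} gives \eqref{eq:large}.

\emph{Proof of (b).} For $1/T\le y<1$ and $|t|\le1$, the points $0,1,2$ each have probability $\gtrsim T^{-2}$, and the second difference of $\chi_y$ on them is $t\log2$. Together with \eqref{eq:large} for $\tau=1$, this gives $\delta(y)\gtrsim t^2/T^2$ for all $y\ge1/T$. So $\sum_i\delta_i\gtrsim kt^2/T^3$, which proves (b).

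\emph{Proof of (a).} Let $|t|\le T$. We claim that
\begin{equation}\label{eq:pair}
\delta(y)+\delta(y')\gtrsim\mu t^2T^{-13}\qquad\text{whenever }\Gamma(y,y')>0 .
\end{equation}
If $y\ge T^2/2$, this follows from \eqref{eq:large}. Otherwise the second term of $\Gamma$ is positive. So $y,y'\ge\mu/(2T)$ and $T^{-6}/2\le\ell\le T^{-2}$, and hence $|y-y'|\le1$.

Let $j=\lfloor y\rfloor$. The counts $j$ and $j+1$ each have probability $\gtrsim\mu/T$ under both Poisson laws. Also $\Delta\chi_y(j)-\Delta\chi_{y'}(j)=t\log(y'/y)$ has absolute value in $[|t|T^{-6}/2,1]$. So one of the two increments is at distance at least $|t|T^{-6}/4$ from $2\pi\mathbb Z$. Applying \eqref{eq:phase} to that cell gives \eqref{eq:pair}.

Since $\Gamma\le2$, at least $k^2R/2$ ordered pairs have $\Gamma>0$. Each cell belongs to at most $2k$ of them, and none of the cells involved is split in $\bl^\circ$. Hence the cells of $\bl^\circ$ satisfy
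\[
\sum_i\delta_i\gtrsim kR\,\mu t^2T^{-13}\gtrsim d\,t^2T^{-16}. \qquad\square
\]

\section{A Fixed Number of Categories}\label{app:fixed}

Here $k$ is fixed, constants may depend on it, and $n\to\infty$. As in \cite{malloy,lin26}, we bound the $p$-value by the number of outcomes times $\PP_\bl(\bx)$. This gives $\rho_{\bx}(\bl)\le(n+1)^ke^{-n\mathrm{KL}(\bx/n\|\bl/n)}$. By Pinsker's inequality, $\conv\C^\star_\alpha(\bx)$ lies in a ball of radius $C\sqrt{n\log n}$ around $\bx$.

Call $\bx$ \emph{central} if all $x_i\ge n^{0.9}$, and put $L=\frac12\sum_i\log(2\pi x_i)$. Uniformly for central $\bx$ and for $\bl$ in the ball, Stirling's formula gives
\[
J_\bl(\bx)=L+\frac12\sum_i\frac{(\lambda_i-x_i)^2}{x_i}+o(1),\qquad
J_\bl(\bX)=L+\frac12\sum_i\frac{(X_i-\lambda_i)^2}{\lambda_i}+o_P(1).
\]
Since $\min_i\lambda_i\to\infty$, the last sum converges in law to $\chi^2_{k-1}$. So $q_\alpha(\bl)-L$ converges uniformly to a positive constant. Hence $\C^\star_\alpha(\bx)$ lies between two concentric homothetic ellipsoids whose ratio tends to $1$.

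A constant fraction of the outcomes have all $x_i\ge n/(2k)$, and for them these ellipsoids have volume $\gtrsim n^{(k-1)/2}$. The noncentral outcomes form a fraction $O(n^{-0.1})$, and their hulls have volume $O((n\log n)^{(k-1)/2})$. So the ratio in Cor.~\ref{cor:free} tends to $1$.

The ratio need not tend to $1$ for an individual outcome. Take $k=2$, $\bx=(0,n)$ and $\alpha=0.65$, and write $y=\lambda_1$. The $p$-value equals $1$ at $y=0$, and it tends to $1-ye^{-y}$ locally uniformly on $(1,\sqrt2)$. By Markov's inequality, it is at most $(3y+1)e^{-y}+\frac13$ for all $y$. So for large $n$ the MVC lies in $[0,4]$, contains $0$ and $1.4$, and misses $[1.1,1.3]$.

\end{document}
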